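\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[numbers]{natbib}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}

\title{Localization of polynomial forms and a short proof\\
of the critical limit theorem of Bai and Taqqu}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bai and Taqqu proved that the partial sums of a discrete chaos process of order
$k\ge2$, normalized by $\sqrt{N\ln N}$, converge to a Brownian motion when the
kernel is asymptotically homogeneous with the critical exponent $-(k+1)/2$ and is
dominated by suitable products of powers, and the i.i.d.\ noise has three moments.
Their proof combines the universality of Wiener chaos, the fourth moment theorem
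and power counting. We give a short proof which uses none of these and needs only
$2+\delta$ moments. The integral which gives the variance also shows that the sum
over a time interval depends, up to a negligible error, only on the noise in that
interval. The limit therefore has independent increments. We also correct the
value of the limiting variance and show, by a separate argument, that noise with
finite variance is enough.
\end{abstract}

\section{Introduction}

In \citet{BT}, a functional central limit theorem was obtained for the stationary
process
\begin{equation}\label{eq:X}
X(n)=\sum_{-\infty<i_1,\ldots,i_k<n}a(n-i_1,\ldots,n-i_k)\,
\epsilon_{i_1}\cdots\epsilon_{i_k}.
\end{equation}
Here $k\ge2$, the $\epsilon_i$ are standardized i.i.d.\ variables with a finite
third moment, and $a$ is symmetric, vanishes on the diagonals and is asymptotically
homogeneous with exponent $-(k+1)/2$ (Section \ref{Sec:setting} gives the precise
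assumptions). This exponent separates short from long memory. Theorem 3.3 of
\cite{BT} states that the sums $S_N=X(1)+\cdots+X(N)$ have a Brownian limit under
the normalization $\sqrt{N\ln N}$.

The proof in \cite{BT}, the only one we know of, has three stages. The universality
theorem of \citet{NPR} is extended to infinite sums, so that the noise may be taken
Gaussian. The multivariate fourth moment theorem (see \citet{NP}) then reduces the
problem to the vanishing of contraction norms. These are fourfold sums, which are
bounded with the power counting theorem of \citet{TT}. A variance computation and a
tightness argument are needed in addition.

We show that the variance computation and the tightness argument nearly suffice by
themselves. At the critical exponent the covariance at lag $h$ is of order $1/h$, so
almost all of the variance of $S_N$ comes from lags much smaller than $N$. The
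covariance at lag $h$ is in turn carried by monomials which reach back only $O(h)$
steps. Hence the monomials of $S_N$ which reach back beyond time $0$ can be
discarded. This is inequality (\ref{eq:key}) below, and it takes the place of all
three stages: it forces every limit process to have independent increments, and
normality then follows from Lyapunov's central limit theorem. The only other tools
are Burkholder's inequality and Kolmogorov's tightness criterion. The universality
results in Section 2 of \cite{BT} are neither used nor reproved here.

Deriving a Brownian limit from asymptotically independent increments is a classical
method; see \citet[Section 19]{Bil}, who builds on work of Ros\'en. For polynomial
forms, the closest result is Theorem 2.1 of \citet{CC}, which gives a normal limit
when the variance is localized on many disjoint sets of indices. That theorem allows
much more general forms. It is not functional, its proof passes through Gaussian
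noise by a Lindeberg replacement, and localization is one of its hypotheses.
\citet{AT} split certain increments of Hermite processes into independent and
negligible parts in a similar spirit. Our contribution is the observation that, for
the process (\ref{eq:X}) at the critical exponent, localization can be read off from
the covariance formula.

Section \ref{Sec:loc} proves the localization criterion (Theorem \ref{Thm:loc}).
The critical limit theorem is stated in Section \ref{Sec:statement} and deduced from
the criterion in Section \ref{Sec:proof}. Sections \ref{Sec:linear} and
\ref{Sec:L2} are supplements on the linear case and on noise with only two moments.
The main proof does not depend on them.

\section{Localization of homogeneous polynomial forms}\label{Sec:loc}

Throughout, $(\epsilon_i)_{i\in\mathbb{Z}}$ are i.i.d.\ with mean $0$ and variance
$1$. We write $\|\cdot\|_p$ for the $L^p$ norm, $\Rightarrow$ for weak convergence in
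$D[0,1]$ with the uniform metric, $B$ for a standard Brownian motion, and $C$ for
constants which may vary. A \emph{form of order $k$} is an $L^2$-convergent series
\[
Q(f)=\sum_{\bi\in\mathbb{Z}^k}f(\bi)\,\epsilon_{i_1}\cdots\epsilon_{i_k},
\]
where $f$ is symmetric, square summable and zero on the diagonals. Monomials with
different index sets are orthogonal, and each index set occurs $k!$ times, so
\begin{equation}\label{eq:iso}
\E\,Q(f_1)Q(f_2)=k!\sum_{\bi}f_1(\bi)f_2(\bi).
\end{equation}

Let $X(n)$ be given by (\ref{eq:X}), for any $k\ge1$ and any symmetric, square
summable $a$ on $\mathbb{Z}_+^k=\{1,2,\ldots\}^k$ which vanishes on the diagonals.
Then $S_N$ is a form of order $k$, and we set $S_0=0$. Write
\[
S_N=T_N+R_N,
\]
where $R_N$ collects the monomials with at least one negative index. Thus $T_N$ is a
function of $\epsilon_0,\ldots,\epsilon_{N-1}$ alone.

\begin{Thm}\label{Thm:loc}
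Let $A(N)=\sqrt{N(\ln N)^\beta}$, $N\ge2$, where $\beta\ge0$. Suppose that
$\|\epsilon_0\|_p<\infty$ for some $p>2$ and that, for some $\sigma\ge0$,
\begin{equation}\label{eq:hyp}
\frac{\E S_N^2}{A(N)^2}\to\sigma^2,\qquad \frac{\E R_N^2}{A(N)^2}\to0 .
\end{equation}
Then $Y_N(t):=S_{[Nt]}/A(N)\Rightarrow\sigma B(t)$.
\end{Thm}

We use a well-known comparison of moments (compare \cite[Lemma 3.10]{BT}), and
include its standard martingale proof.

\begin{Lem}\label{Lem:mom}
If $p>2$ and $\|\epsilon_0\|_p<\infty$, then every form $Q$ of order $k$ satisfies
$\|Q\|_p\le(b_p\|\epsilon_0\|_p)^k\|Q\|_2$, where $b_p$ depends only on $p$.
\end{Lem}

\begin{proof}
By Fatou's lemma we may assume that $Q$ has finitely many terms. Grouping them by
their largest index gives $Q=\sum_j\epsilon_jQ_j$, where $Q_j$ is a form of order
$k-1$ in $(\epsilon_i)_{i<j}$, or a constant if $k=1$. The terms
$d_j=\epsilon_jQ_j$ are martingale differences. Burkholder's inequality
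$\|\sum d_j\|_p\le b_p\|(\sum d_j^2)^{1/2}\|_p$ (\cite[Theorem 3.2]{Bur}) and the
triangle inequality in $L^{p/2}$ give
\[
\|Q\|_p^2\le b_p^2\,\|\epsilon_0\|_p^2\sum_j\|Q_j\|_p^2 .
\]
Since $\sum_j\|Q_j\|_2^2=\|Q\|_2^2$, the lemma follows by induction on $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:loc}]
\emph{Tightness.} Let $\widetilde Y_N$ interpolate $Y_N$ linearly between the points
$n/N$. Then
\begin{equation}\label{eq:holder}
\|\widetilde Y_N(t)-\widetilde Y_N(s)\|_p\le C(t-s)^{1/2},\qquad 0\le s\le t\le1 .
\end{equation}
For grid points this follows from stationarity, Lemma \ref{Lem:mom} and the bound
$\E S_n^2\le Cn(\ln N)^\beta$, $n\le N$. Within one cell it follows by linearity, and
a general interval is cut at its first and last grid points. As
$\widetilde Y_N(0)=0$ and $p/2>1$, Kolmogorov's criterion
(\cite[Theorem 12.3]{Bil}) shows that $(\widetilde Y_N)$ is tight in $C[0,1]$.
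Moreover,
\[
\E\sup_t|\widetilde Y_N(t)-Y_N(t)|^p\le N\,\E|X(1)|^p/A(N)^p\to0 .
\]
It remains to show that any subsequential limit $Y$ of $\widetilde Y_N$ has the law
of $\sigma B$.

\emph{Independence.} Fix $0\le t_0<\cdots<t_q\le1$ and put $n_j=[Nt_j]$. Shifting
the noise by $n_{j-1}$ shows that $S_{n_j}-S_{n_{j-1}}$ is a function of
$(\epsilon_i:n_{j-1}\le i<n_j)$ plus a remainder distributed as $R_{n_j-n_{j-1}}$.
The $q$ functions are independent, and the remainders are $o(A(N))$ in $L^2$ by
(\ref{eq:hyp}). Hence $Y$ has independent increments.

\emph{Normality.} By (\ref{eq:holder}), moments of order one and two pass to the
limit. So $Y(t)-Y(s)$ has mean $0$ and variance $\sigma^2(t-s)$, and by Fatou's lemma
its $p$th absolute moment is at most $C(t-s)^{p/2}$. Cutting $[s,t]$ into $q$ equal
parts writes $Y(t)-Y(s)$ as a sum of $q$ independent centered variables whose $p$th
absolute moments add up to at most $Cq^{1-p/2}$. Letting $q\to\infty$, Lyapunov's
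theorem shows that its law is $N(0,\sigma^2(t-s))$; for $\sigma=0$ this is trivial.
\end{proof}

\section{Application: the critical exponent}

\subsection{The setting}\label{Sec:setting}

Let $k\ge2$, $\alpha=-(k+1)/2$, $\mathbb{R}_+=(0,\infty)$ and $\one=(1,\ldots,1)$.
For $\bx\in\mathbb{R}_+^k$ put $|\bx|=\max_lx_l$, and let $\lceil\bx\rceil$ be
obtained by rounding each coordinate up. As in \cite{BT}, the coefficient $a$ is
symmetric and has the form
\begin{equation}\label{eq:a}
a(\bi)=g(\bi)L(\bi)1_{D^c}(\bi),\qquad\bi\in\mathbb{Z}_+^k,
\end{equation}
where $D^c$ is the set of points with distinct coordinates. We assume the following.
\begin{enumerate}
\item The function $g:\mathbb{R}_+^k\to\mathbb{R}$ is a.e.\ continuous, and
$g(\lambda\bx)=\lambda^\alpha g(\bx)$ for all $\lambda>0$.
\item One has
$|g(\bx)|\le g^*(\bx):=c\sum_{j=1}^m x_1^{\gamma_{j1}}\cdots x_k^{\gamma_{jk}}$, with
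$-1<\gamma_{jl}<-1/2$ and $\sum_l\gamma_{jl}=\alpha$.
\item The function $L$ is bounded, and $L(\lceil h\bx\rceil)\to1$ as the integer
$h\to\infty$, for a.e.\ $\bx\in\mathbb{R}_+^k$.
\end{enumerate}
The third condition holds in particular under the assumption of \cite{BT} that
$L(\bi)\to1$ as $|\bi|\to\infty$. Since $2\gamma_{jl}<-1$, the function $a$ is square
summable. Since $\int_0^\infty x^\gamma(1+x)^{\gamma'}dx<\infty$ for
$\gamma,\gamma'\in(-1,-1/2)$, the function
\[
G(\bx):=(\sup|L|)^2\,g^*(\bx)g^*(\bx+\one)
\]
is integrable on $\mathbb{R}_+^k$. In particular we may define
\[
C_g:=\int_{\mathbb{R}_+^k}g(\bx)g(\bx+\one)\,d\bx .
\]

\subsection{Statement of the limit theorems}\label{Sec:statement}

The first statement is Theorem 3.3 of \cite{BT}, where $p=3$ and $C_g>0$ are assumed.

\begin{Thm}[Nonlinear case]\label{Thm:main}
Let $X(n)$ be given by (\ref{eq:X}), with $k\ge2$ and $a$ as in Section
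\ref{Sec:setting}. Suppose that $\E|\epsilon_0|^p<\infty$ for some $p>2$. Then
$C_g\ge0$ and
\[
\frac{1}{\sqrt{N\ln N}}\sum_{n=1}^{[Nt]}X(n)\Rightarrow\sigma B(t),
\qquad\sigma^2=2\,k!\,C_g .
\]
\end{Thm}

The criterion also covers the linear case, Theorem 3.5 of \cite{BT}, which is derived
there from the invariance principle of \citet{Dav}.

\begin{Thm}[Linear case]\label{Thm:linear}
Let $X(n)=\sum_{i<n}a(n-i)\epsilon_i$, where $na(n)\to c\ne0$. Suppose that
$\E|\epsilon_0|^p<\infty$ for some $p>2$. Then
\[
\frac{1}{\sqrt N\,\ln N}\sum_{n=1}^{[Nt]}X(n)\Rightarrow|c|\,B(t).
\]
\end{Thm}

\begin{Rem}
The arXiv version of \cite{BT} gives the two limiting variances as $2C_g$ and $2c^2$.
Both are slips of computation. The factor $k!$ in (\ref{eq:iso}), which appears in
equation (3) there, is omitted in the proof of Lemma 3.6. The factor $\frac12$ in
$\int_1^Nx^{-1}\ln x\,dx=\frac12(\ln N)^2$ is omitted in equation (40).
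\end{Rem}

With an additional argument, the moment of order $p$ can be dispensed with.

\begin{Thm}[Finite variance]\label{Thm:L2}
Let $k\ge2$ and let $a$ be as in Section \ref{Sec:setting}. The conclusion of Theorem
\ref{Thm:main} holds for every i.i.d.\ noise with mean $0$ and variance $1$.
\end{Thm}

\begin{Rem}
For functions of a stationary Gaussian sequence, the critical central limit theorem
goes back to \citet[Theorem $1'$]{BM}. For functions of fractional Gaussian noise,
\citet[Theorem 1.8]{MPZ} prove its functional form under finite variance. Their model
and their method differ from those of Theorem \ref{Thm:L2}.
\end{Rem}

\subsection{Proof of Theorem \ref{Thm:main}}\label{Sec:proof}

\begin{proof}
We verify (\ref{eq:hyp}) with $\beta=1$. Let $X^-(n)$ collect the monomials of $X(n)$
with a negative index, so that $R_N=\sum_{n=1}^NX^-(n)$. For integers $h,n\ge0$ put
\[
r(h,n)=k!\sum_{\bi\in\mathbb{Z}_+^k,\ |\bi|>n}a(\bi)\,a(\bi+h\one).
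\]
The monomial $\epsilon_{n-i_1}\cdots\epsilon_{n-i_k}$ has a negative index exactly
when $|\bi|>n$. Hence, by (\ref{eq:iso}),
\[
\E X(n)X(n+h)=r(h,0),\qquad \E X^-(n)X^-(n+h)=r(h,n).
\]
We write this sum as an integral, as is done for $n=0$ in the proof of
\cite[Lemma 3.6]{BT}. Let $h\ge1$. The set $\{\bx:\lceil h\bx\rceil=\bi\}$ has volume
$h^{-k}$, and $|\lceil h\bx\rceil|>n$ if and only if $|\bx|>n/h$. Therefore
\[
r(h,n)=\frac{k!}{h}\int_{|\bx|>n/h}F_h(\bx)\,d\bx,\qquad
F_h(\bx):=h^{k+1}a(\lceil h\bx\rceil)\,a(\lceil h\bx\rceil+h\one),
\]
with $\bx$ ranging over $\mathbb{R}_+^k$. Put $\bx_h=\lceil h\bx\rceil/h$. Since
$k+1=-2\alpha$, homogeneity gives
\[
F_h(\bx)=g(\bx_h)\,g(\bx_h+\one)\,L(\lceil h\bx\rceil)\,
L(\lceil h(\bx+\one)\rceil)\,1_{D^c}(\bx_h).
\]
Thus $F_h(\bx)\to g(\bx)g(\bx+\one)$ for a.e.\ $\bx$. Also $|F_h|\le G$, because
$\bx_h\ge\bx$ coordinatewise and $g^*$ decreases in each variable. Consequently
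\begin{equation}\label{eq:r}
\lim_{h\to\infty}h\,r(h,0)=k!\,C_g,\qquad
|r(h,n)|\le\frac{\phi(n/h)}{h},\quad\text{where }\ 
\phi(u):=k!\int_{|\bx|>u}G(\bx)\,d\bx .
\end{equation}
As $G$ is integrable, $\phi(0)$ is finite and $\phi(u)$ decreases to $0$ as
$u\to\infty$.

The first half of (\ref{eq:r}) gives the first condition in (\ref{eq:hyp}), and with
it $C_g\ge0$:
\[
\E S_N^2=Nr(0,0)+2\sum_{h=1}^{N}(N-h)\,r(h,0)=\big(2\,k!\,C_g+o(1)\big)N\ln N .
\]
The second half gives the second condition. Fix $K>0$. For each $h$, at most $Kh$
integers $n\ge1$ satisfy $n/h\le K$, and $\phi(n/h)\le\phi(K)$ for the others. Hence
\begin{equation}\label{eq:key}
\E R_N^2\le Nr(0,0)+2\sum_{h=1}^N\frac1h\sum_{n=1}^N\phi(n/h)
\le Nr(0,0)+2K\phi(0)N+2\phi(K)N(1+\ln N).
\end{equation}
So $\limsup_N\E R_N^2/(N\ln N)\le2\phi(K)$, which tends to $0$ as $K\to\infty$.
Theorem \ref{Thm:loc} now applies.
\end{proof}

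\subsection{Proof of Theorem \ref{Thm:linear}}\label{Sec:linear}

\begin{proof}
For $1\le j\le N$, the coefficient of $\epsilon_{N-j}$ in $S_N$ is
$a(1)+\cdots+a(j)$, which is asymptotic to $c\ln j$. Hence
$\E T_N^2\sim c^2N(\ln N)^2$. For $j\ge1$, the coefficient of $\epsilon_{-j}$ is
$a(j+1)+\cdots+a(j+N)$, whose modulus is at most $C\ln(1+N/j)$. Hence
\[
\E R_N^2\le C\sum_{j\ge1}\ln^2(1+N/j)\le CN\int_0^\infty\ln^2(1+1/x)\,dx=O(N).
\]
Since $\E S_N^2=\E T_N^2+\E R_N^2$, Theorem \ref{Thm:loc} applies with $\beta=2$ and
$\sigma=|c|$.
\end{proof}

\subsection{Proof of Theorem \ref{Thm:L2}}\label{Sec:L2}

We combine the usual devices of truncation and symmetrization with the following case
of \citet[Theorem 1]{Mor}. If $U_0=0$, the numbers $w_u$ are non-negative, and
$\E(U_n-U_m)^4\le(\sum_{m<u\le n}w_u)^2$ for all $0\le m<n\le N$, then
\begin{equation}\label{eq:moricz}
\E\max_{n\le N}U_n^4\le C\Big(\sum_{u=1}^Nw_u\Big)^2
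\end{equation}
with an absolute constant $C$.

\begin{proof}
Fix $\delta>0$. By truncating, centering and rescaling, choose a bounded function
$\tau$ such that $\eta_i=\tau(\epsilon_i)$ has mean $0$ and variance $1$, and
$\|\epsilon_0-\eta_0\|_2\le\delta$. Let $S_n^\eta$ be the partial sums built from the
noise $\eta$. They satisfy Theorem \ref{Thm:main}, with a limit which does not depend
on $\delta$. Testing against bounded Lipschitz functionals and letting $\delta\to0$,
we see that it suffices to prove
\begin{equation}\label{eq:max}
\E\max_{n\le N}|S_n-S_n^\eta|^2\le C\delta^2N\ln N,\qquad N\ge2,
\end{equation}
with $C$ independent of $\delta$ and $N$.

Write $X(u)=\sum_Jc_u(J)\epsilon_J$, where $J$ runs over the $k$-element subsets of
$\mathbb{Z}$ and $z_J=\prod_{j\in J}z_j$ for any sequence $z$. The bound $|F_h|\le G$
gives $\sum_J|c_u(J)c_v(J)|\le\phi(0)/|u-v|$ for $u\ne v$, so
\begin{equation}\label{eq:abs}
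\sum_{u,v=1}^N\sum_J|c_u(J)c_v(J)|\le CN\ln N .
\end{equation}
In proving (\ref{eq:max}) we may restrict $J$ to a finite family and then pass to the
limit in $L^2$.

Let $\epsilon'$ be an independent copy of $\epsilon$, let $\eta_i'=\tau(\epsilon_i')$,
and put $\Delta_J=(\epsilon-\epsilon')_J-(\eta-\eta')_J$. Then
$\E[\Delta_J\mid\epsilon]=\epsilon_J-\eta_J$, and replacing one factor at a time gives
$\|\Delta_J\|_2\le k2^{k/2}\delta$. Exchanging $\epsilon_j$ with $\epsilon_j'$
multiplies $\Delta_J$ by $-1$ if $j\in J$ and leaves it unchanged otherwise. So the
family $(\Delta_J)$ has the same law as $(s_J\Delta_J)$, where the $s_j$ are i.i.d.\
symmetric signs independent of $\epsilon$ and $\epsilon'$. By Jensen's inequality,
\[
\E\max_{n\le N}|S_n-S_n^\eta|^2\le\E\max_{n\le N}U_n^2,\qquad
U_n:=\sum_{u=1}^n\sum_Jc_u(J)\Delta_Js_J .
\]
Let $\E_s$ denote expectation over the signs alone. For $0\le m<n\le N$,
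\[
\E_s(U_n-U_m)^2=\sum_J\Delta_J^2\Big(\sum_{m<u\le n}c_u(J)\Big)^2
\le\sum_{m<u\le n}w_u,\qquad
w_u:=\sum_{v=1}^N\sum_J|c_u(J)c_v(J)|\,\Delta_J^2 .
\]
Lemma \ref{Lem:mom}, applied to the signs with $p=4$, gives
$\E_s(U_n-U_m)^4\le C(\sum_{m<u\le n}w_u)^2$. By (\ref{eq:moricz}) and the
Cauchy--Schwarz inequality, $\E_s\max_{n\le N}U_n^2\le C\sum_{u\le N}w_u$. Taking
expectations and using (\ref{eq:abs}) together with $\E\Delta_J^2\le C\delta^2$, we
obtain (\ref{eq:max}).
\end{proof}

\end{document}
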